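\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Of}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ocW}{\overline{\mathcal{W}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\up}{\underline{p}}
\newcommand{\op}{\overline{p}}
\newcommand{\plol}{p_{\mathrm{lolc}}}
\newcommand{\pen}{\mathfrak{p}}
\newcommand{\tlo}{\tau^{\mathrm{lower}}}
\newcommand{\thi}{\tau^{\mathrm{higher}}}
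\newcommand{\ind}{\mathbf{1}}

\title{A comparison lemma for the equilibrium analysis\\ of coupled electricity and carbon markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the game of Bossy, Ma\"izi and Pourtallier, in which electricity producers maximize their sales under a no-loss constraint and buy emission allowances at an auction. We give a short proof of their theorem on the power market: bidding marginal cost is dominant, all Nash equilibria have the same shares and, for the step costs of the model or for a continuous demand, the same best bid price. The proof rests on a single comparison lemma. We then show that the interval they state for equilibrium carbon prices can fail at both ends. We prove its bounds for equilibria in which all allowances are sold, no penalty is paid and rivals release allowances when the price rises, apart from one equality case at the upper end.

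\medskip
AMS 2020 Subject Classifications 91A80, 91B26.
\end{abstract}

\section{Introduction}

The purpose of this paper is to simplify the equilibrium analysis of the market model introduced by Bossy, Ma\"izi and Pourtallier \cite{BMP}. In that model, $J$ producers sell electricity at a uniform price. Each wants to sell as much as possible and may not ask less than its marginal cost. The costs depend in turn on an auction of $\mathrm{CO}_2$ allowances.

The analysis in \cite{BMP} is built on a characterization of the Nash equilibria of the power market \cite[Proposition 3.2]{BMP}, which is Theorem~\ref{thm:main} below. The difficulty is that supply and demand may have both jumps and flat parts, so that sellers are rationed. The original proof distinguishes whether a deviation moves the price, then treats three positions of demand relative to supply and compares the rationing fractions. A second computation of this kind gives uniqueness. The earlier note \cite{BMPnote} states a version of the result without proof, and we know of no other proof.

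Our approach is to regard the price and the rationing fraction as one point of a totally ordered set. Every producer then sells exactly what it offers at that point. This yields a comparison lemma for groups of producers, from which both dominance and uniqueness follow.

The ingredients have precedents. Filling the jumps of a monotone function with a second parameter is the device behind randomized tests and the distributional transform (see \cite{Rus}). Monotonicity of allocations in bids is familiar for discrete multi-unit auctions (see e.g.\ \cite{McA}). Our proof that emissions do not increase with a carbon tax, which replaces the case analysis of \cite[Appendix A.2]{BMP}, adapts the textbook argument for the law of supply \cite[Section 5.C]{MWG}. No result of these works or of \cite{BMP} is assumed.

The other principal statement of \cite{BMP}, its Corollary 3.13, places the carbon price of every strong or effective Nash equilibrium in an explicit interval. It cannot be proved at its stated strength, because it is false. We give three counterexamples, and prove the bounds once the three obstructions they display are excluded. One obstruction is of the kind found by Wilson \cite{Wil} in uniform-price auctions, whose dependence on the rationing rule is studied in \cite{KN}.

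Section~\ref{sec:rules} recalls the market rules. Section~\ref{sec:power} proves the theorem on the power market, using only Section~\ref{sec:elec}. Section~\ref{sec:coupled} deals with the coupled markets.

\section{Market mechanisms}\label{sec:rules}

\subsection{Electricity market}\label{sec:elec}

\begin{assumption}\label{ass:D}
The demand $D:\mathbb{R}^+\to\mathbb{R}^+$ is left continuous and non-increasing, with $D(0)>0$.
\end{assumption}

Producer $j\in\{1,\dots,J\}$ has a capacity $\kappa_j>0$ and a bounded non-decreasing marginal cost $c_j:[0,\kappa_j]\to\mathbb{R}^+$. In the model of \cite{BMP}, $c_j$ is a step function with one step per production unit; we shall say where this is used. The loss of load cost $\plol$ is a constant larger than all costs.

A strategy is an asking price $s_j:[0,\kappa_j]\to\mathbb{R}^+$, not necessarily monotone. It is \emph{admissible} if $s_j\ge c_j$. The \emph{marginal cost strategy} is $C_j=c_j$. The offer of producer $j$ and the total offer of a profile $\bs=(s_1,\dots,s_J)$ are
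\[
\Of(s_j;p)=\lim_{r\downarrow p}\,\sup\{q\in[0,\kappa_j];\ s_j(q)<r\},\qquad \Of(\bs;p)=\sum_{j}\Of(s_j;p),
\]
with $\sup\emptyset=0$.\footnote{The limit is not written in \cite[(2.3)]{BMP}. Offers are declared right continuous in Remark 2.2 there, and the rationing rule relies on it.} We write $f(p^-)$ and $f(p^+)$ for one-sided limits, and set $\Of(s_j;0^-)=0$. Offers are non-decreasing and right continuous in $p$, and
\begin{equation}\label{eq:adm}
\Of(s_j;\cdot)\le\Of(C_j;\cdot)\quad\text{for every admissible } s_j .
\end{equation}

\begin{definition}[Electricity market clearing]\label{def:clear}
The best ask price and the best bid price are
\[
\up(\bs)=\inf\{p\in(0,\plol];\ \Of(\bs;p)>D(p)\},\qquad
\op(\bs)=\sup\{p\le\plol;\ D(p)=D(\up(\bs))\},
\]
with $\inf\emptyset=\plol$. Writing $\up=\up(\bs)$, producer $j$ sells
\begin{equation}\label{eq:phi}
\varphi_j(\bs)=(1-\theta(\bs))\,\Of(s_j;\up^-)+\theta(\bs)\,\Of(s_j;\up),
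\end{equation}
where
\[
\theta(\bs)=1\ \text{ if }\Of(\bs;\up)\le D(\up),\qquad
\theta(\bs)=\frac{D(\up)-\Of(\bs;\up^-)}{\Of(\bs;\up)-\Of(\bs;\up^-)}\ \text{ otherwise.}
\]
\end{definition}

The price paid is chosen in $[\up(\bs),\op(\bs)]$ and has no effect on the quantities. Left continuity of $D$ gives $\Of(\bs;\up^-)\le D(\up)$, so $\theta(\bs)\in[0,1]$. The total quantity sold is
\begin{equation}\label{eq:Q}
Q(\bs):=\sum_j\varphi_j(\bs)=\min\{D(\up),\Of(\bs;\up)\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:above}
D(r)<\Of(\bs;r)\quad\text{and}\quad D(r)\le Q(\bs)\qquad\text{for }\up<r\le\plol .
\end{equation}
The first inequality holds because $\Of(\bs;\cdot)-D$ is non-decreasing. Letting $r\downarrow\up$ in it gives $D(\up^+)\le\Of(\bs;\up)$, and the second follows from \eqref{eq:Q}.

\subsection{Carbon market}

A quantity $\Omega$ of allowances is auctioned, and uncovered emissions are charged a penalty $\pen$ per unit. Producer $j$ has a cap $\cE_j$ and submits a bid $A_j:[0,\pen]\to[0,\cE_j]$, the quantity it asks for at each price. Bids need not be monotone, but the rules require them to have right limits; we set $A_j(\pen^+)=0$.

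\begin{definition}[Carbon market clearing]
The carbon price of a profile $\bA$ is $\tau=\sup\{t;\ \sum_jA_j(t)>\Omega\}$, with $\sup\emptyset=0$. Producer $j$ receives
\begin{equation}\label{eq:delta}
\delta_j(\bA)=m_j+\lambda\,(A_j(\tau)-m_j),\qquad m_j=\min\{A_j(\tau),A_j(\tau^+)\},
\end{equation}
where $\lambda$ is the largest number in $[0,1]$ for which $\sum_j\delta_j(\bA)\le\Omega$.
\end{definition}

\begin{remark}\label{rem:rule}
Bids that do not drop at $\tau$ are thus served in full, and the others share what is left, as described in \cite{BMP}. The formula printed there, (2.11), does not deduct the amounts $A_j(\tau^+)$ of the rationed bidders from what is left, and can hand out more than $\Omega$. We deduct them, as in \cite[(10)]{BMPnote}. Example~\ref{ex:penalty} is valid under either formula.
\end{remark}

\subsection{Coupling of the two markets}

For the coupled game only, we adopt the design of \cite[Section 3.2]{BMP}.

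\begin{assumption}\label{ass:prod}
Producer $j$ has a constant initial cost $c_j$, a constant emission rate $e_j>0$ and the cap $\cE_j=e_j\kappa_j$. The pairs $(c_j,e_j)$ are distinct.
\end{assumption}

If $\bA$ has carbon price $\tau$, the marginal cost of producer $j$ is $c_j+\tau e_j$ up to the covered capacity $\delta_j(\bA)/e_j$, and $c_j+\pen e_j$ beyond it. We denote by $\bC^{\bA}$ the profile of the corresponding marginal cost strategies.

\section{Nash equilibrium analysis}

The payoff of a producer is the quantity of electricity it sells. A profile is a \emph{Nash equilibrium} if no producer can increase its payoff by an admissible unilateral deviation. It is \emph{strong} if no coalition has a deviation that benefits one of its members and harms none of them.

\subsection{Equilibrium on the power market}\label{sec:power}

In this section the marginal costs are fixed, and $\bC=(C_1,\dots,C_J)$.

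\begin{theorem}[{\cite[Proposition 3.2]{BMP}}]\label{thm:main}
Let Assumption~\ref{ass:D} hold.
\begin{itemize}
\item[(i)] The strategy $C_j$ is dominant: $\varphi_j(\bs)\le\varphi_j(\bs_{-j},C_j)$ for every admissible $\bs$ and every $j$.
\item[(ii)] The profile $\bC$ is a Nash equilibrium.
\item[(iii)] Every Nash equilibrium $\bs$ satisfies $\varphi_j(\bs)=\varphi_j(\bC)$ for all $j$. If the costs are step functions, as in \cite{BMP}, or if $D$ is continuous, then also $\op(\bs)=\op(\bC)$.
\end{itemize}
\end{theorem}

Order the pairs $z=(p,\theta)\in[0,\plol]\times[0,1]$ lexicographically, price first, and extend the offers to pairs by
\[
\Of(s_j;z)=(1-\theta)\,\Of(s_j;p^-)+\theta\,\Of(s_j;p).
\]
The extended offer is non-decreasing in $z$, and a pointwise inequality between two offers passes to their extensions. With $z(\bs)=(\up(\bs),\theta(\bs))$, the rule \eqref{eq:phi} reads $\varphi_j(\bs)=\Of(s_j;z(\bs))$.

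\begin{lemma}[Comparison]\label{lem:comp}
Let $K$ be a set of producers, and let $\bs,\bs'$ be two profiles such that $\Of(s'_j;\cdot)\ge\Of(s_j;\cdot)$ for $j\in K$ and $\Of(s'_j;\cdot)\le\Of(s_j;\cdot)$ for $j\notin K$. Then
\[
\sum_{j\in K}\varphi_j(\bs')\ge\sum_{j\in K}\varphi_j(\bs).
\]
\end{lemma}

\begin{proof}
Put $z=z(\bs)$ and $z'=z(\bs')$. If $z'\ge z$, each $j\in K$ sells $\Of(s'_j;z')\ge\Of(s_j;z)$.

If $z'<z$, each $j\notin K$ sells $\Of(s'_j;z')\le\Of(s_j;z)$, so it suffices to see that the total does not fall:
\[
Q(\bs')\ge D(\up(\bs))\ge Q(\bs).
\]
The second inequality comes from \eqref{eq:Q}. The first is \eqref{eq:above} when $\up(\bs')<\up(\bs)$. When the two prices agree it is an equality, because then $\theta(\bs')<\theta(\bs)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:adm}, point (i) is the lemma with $K=\{j\}$. Point (ii) follows from (i).

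Let $\bs$ be a Nash equilibrium. The equilibrium property, followed by the lemma with $K=\{j\}$, gives
\[
\varphi_j(\bs)\ge\varphi_j(\bs_{-j},C_j)\ge\varphi_j(\bC)\qquad\text{for all }j.
\]
The lemma with $K=\{1,\dots,J\}$ gives $Q(\bs)\le Q(\bC)$, so all these inequalities are equalities.

For the price, put $p=\up(\bC)$ and $p'=\up(\bs)$. Then $p\le p'$ by \eqref{eq:adm}, and by the definition of $\op$ it suffices to exclude $D(p')<D(p)$. In that case $p<p'$ and
\[
Q(\bC)=Q(\bs)\le D(p')<D(p).
\]
For continuous $D$, this contradicts \eqref{eq:above} as $r\downarrow p$. For step costs, $\Of(\bC;\cdot)$ is constant on some $[p,r]$ with $p<r\le p'$. Then \eqref{eq:Q} and \eqref{eq:above} give $Q(\bC)=\Of(\bC;p)=\Of(\bC;r)>D(r)\ge D(p')$, again a contradiction.
\end{proof}

\begin{remark}
The statement on prices does need a hypothesis. Take one producer with $c_1(q)=q$ on $[0,2]$, and $D=\ind_{[0,1]}+\ind_{[0,3]}$, $\plol=4$. The strategies $C_1$ and $s_1\equiv3$ both sell $1$, so both are equilibria. Their best bid prices are $1$ and $3$.
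\end{remark}

\subsection{Equilibria of the coupled markets}\label{sec:coupled}

From now on Assumptions~\ref{ass:D} and~\ref{ass:prod} are in force. As in \cite{BMP}, the producers play their dominant strategies on the power market. This leaves a game in $\bA$ with payoffs $\varphi_j(\bA):=\varphi_j(\bC^{\bA})$.

\subsubsection{Willing to buy functions}

For a carbon tax $t\in[0,\pen]$, let $\bC^t$ be the profile of the constant asking prices $c_j+te_j$, and put $\varphi_j(t)=\varphi_j(\bC^t)$. The willing to buy functions of \cite{BMP} are
\[
\cW(t)=\sum_je_j\varphi_j(t),\qquad \ocW(t)=\sum_j\cE_j\ind_{\{\varphi_j(t)>0\}}.
\]

\begin{lemma}[{\cite[Lemma 3.7]{BMP}}]\label{lem:W}
The function $\cW$ is non-increasing.
\end{lemma}

\begin{proof}
Let $t<t'$, $p=\up(\bC^t)$ and $p'=\up(\bC^{t'})$. Offers are no larger at $t'$ than at $t$, so $p\le p'$ and, by Lemma~\ref{lem:comp}, $Q(\bC^t)\ge Q(\bC^{t'})$. A producer sells its capacity if its cost is below the best ask price, and nothing if its cost is above. Hence $x_j=\varphi_j(t)-\varphi_j(t')$ satisfies
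\[
(p-c_j-te_j)\,x_j\ \ge\ 0\ \ge\ (p'-c_j-t'e_j)\,x_j .
\]
Subtracting and summing over $j$, we get $(t'-t)(\cW(t)-\cW(t'))\ge(p'-p)(Q(\bC^t)-Q(\bC^{t'}))\ge0$.
\end{proof}

\begin{assumption}\label{ass:design}
The quantity of allowances satisfies $\ocW(\pen)<\Omega<\cW(0)$, and each producer sells a positive quantity at some tax in $[0,\pen]$.
\end{assumption}

Under this assumption, set
\[
\tlo=\sup\{t;\ \cW(t)>\Omega\},\qquad \thi=\sup\{t;\ \ocW(t)>\Omega\}.
\]
A profile $\bA$ with carbon price $\tau$ is \emph{effective} if $\delta_j(\bA)>0$ implies $\varphi_j(\tau)>0$. Corollary 3.13 of \cite{BMP} asserts that $\tau\in[\tlo,\thi]$ for every Nash equilibrium that is strong or effective.

\subsubsection{Equilibria outside the interval}

In the following examples $J=2$, $\kappa_1=\kappa_2=1$, $(e_1,e_2)=(1,3)$ and $\plol=20$. Each satisfies Assumptions~\ref{ass:D}, \ref{ass:prod} and~\ref{ass:design}, and has $\tlo=\thi=1$.

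\begin{example}[A producer pays the penalty]\label{ex:penalty}
Let $(c_1,c_2)=(1,4)$, $D=\frac32\ind_{[0,7]}$ and $\pen=\Omega=2$. The taxed shares are $(1,\frac12)$ for $t\le1$ and $(1,0)$ for $t>1$. Thus $(\cW,\ocW)$ drops from $(\frac52,4)$ to $(1,1)$ after $t=1$.

Take $A_1(t)=(5-2t)/8$ and $A_2=1+A_1$. The carbon price is $\frac12$, the allowances are $(\frac12,\frac32)$ and the shares are $(1,\frac12)$. Whatever the bids, the costs of producer 1 are at most $3$ and those of producer 2 are at least $4$. So producer 1 always sells $1$, and producer 2 never sells more than $\frac12$. Hence $\bA$ is a strong and effective equilibrium with price below $\tlo$.
\end{example}

\begin{example}[A bid does not yield]\label{ex:corner}
Let $(c_1,c_2)=(3,1)$, $D=\ind_{[0,7]}$, $\pen=5$ and $\Omega=2$. The taxed market is as follows.
\[
\begin{array}{c|cccc}
 & t<1 & t=1 & 1<t\le4 & t>4\\ \hline
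(\varphi_1(t),\varphi_2(t)) & (0,1) & (\frac12,\frac12) & (1,0) & (0,0)\\
(\cW(t),\ocW(t)) & (3,3) & (2,4) & (1,1) & (0,0)
\end{array}
\]
For any $\tau\in(0,2]$, take $A_1=\ind_{[0,\tau]}$ and $A_2\equiv2$. The carbon price is $\tau$, the allowances are $(0,2)$ and the shares are $(0,\frac23)$. Uncovered electricity costs more than $7$ and is never sold, so $\varphi_1+3\varphi_2\le2$ for all bids. No coalition containing producer 2 can therefore improve. Producer 1 alone obtains no allowance at a price below $\pen$, since the constant bid $A_2$ is served in full, and it sells nothing at the price $\pen$. Hence $\bA$ is a strong equilibrium, and its price may lie on either side of the interval.
\end{example}

\begin{example}[The equality $\ocW(\tau)=\Omega$]\label{ex:equal}
Keep the data of Example~\ref{ex:corner}, but let $\Omega=1$. Take $A_1(t)=2/\max\{t,2\}$ and $A_2=\ind_{[0,2]}$. The carbon price is $2$, and producer 1 obtains all the allowances and serves the whole demand. If producer 2 deviates alone, it obtains nothing at a carbon price at most $2$, and its costs exceed $7$ at any higher price. Hence $\bA$ is a strong and effective equilibrium with price above $\thi$.
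\end{example}

\subsubsection{Price interval}

We now show that there is no other obstruction.

\begin{definition}
A profile $\bA$ with carbon price $\tau$ is \emph{compliant} if $e_j\varphi_j(\bA)\le\delta_j(\bA)$ for all $j$. It is \emph{contestable} if, for each $j$ with $\delta_j(\bA)<\cE_j$, there are prices $t\in(\tau,\pen]$ arbitrarily close to $\tau$ such that
\begin{equation}\label{eq:contest}
\sum_{i\ne j}A_i(t)<\Omega-\delta_j(\bA).
\end{equation}
\end{definition}

Since $\Omega<\sum_j\cE_j$, a contestable profile has $\tau<\pen$. When $J\ge2$ and $\tau<\pen$, every profile of strictly decreasing bids is contestable.

\begin{proposition}\label{prop:interval}
Under Assumption~\ref{ass:design}, let $\bA$ be a compliant and contestable Nash equilibrium with carbon price $\tau$, in which all $\Omega$ allowances are sold.
\begin{itemize}
\item[(i)] We have $\tau\ge\tlo$.
\item[(ii)] If $\bA$ is strong or effective, then $\ocW(\tau)\ge\Omega$. Hence $\tau\le\thi$ unless $\ocW(\tau)=\Omega$.
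\end{itemize}
\end{proposition}

The sale of all allowances is taken for granted in \cite{BMP}, and is automatic for left continuous bids with $\tau>0$. Each of the three examples violates exactly one of compliance, contestability and $\ocW(\tau)\ne\Omega$, so none of these can be dropped. The last holds whenever $\Omega$ is not a sum of some of the caps $\cE_j$.

We use two lemmas, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:block}
Suppose that in a profile $\bs$ producer $j$ offers nothing below a price $\pi\le\plol$, and offers $d$ at $\pi$. Let $R=D(\pi)-\Of(\bs;\pi^-)$, and let $T$ be the jump at $\pi$ of the total offer of its rivals. Then
\[
\min\{\varphi_j(\bs),d\}=g(d),\qquad\text{where } g(0)=0 \text{ and } g(x)=\min\Big\{x,\ \frac{x\max\{R,0\}}{x+T}\Big\}\text{ for }x>0.
\]
In particular, when $d>0$, we have $\varphi_j(\bs)>0$ if and only if $R>0$.
\end{lemma}

\begin{lemma}\label{lem:cover}
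Let $\bA$ be as in Proposition~\ref{prop:interval}. For every $u>\tau$ close enough to $\tau$, we have $e_j\varphi_j(u)\le\delta_j(\bA)$ for all $j$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:interval}]
(i) Summing in Lemma~\ref{lem:cover} gives $\cW(u)\le\Omega$ for $u$ just above $\tau$. Lemma~\ref{lem:W} then gives $\tlo\le\tau$.

(ii) If $\bA$ is effective, then $\Omega=\sum_j\delta_j(\bA)\le\ocW(\tau)$. Suppose now that $\bA$ is strong and that $\ocW(\tau)<\Omega$. As in \cite{BMP}, consider the coalition $K=\{k;\ \varphi_k(\tau)=0\}$.

We first check that its members sell nothing under $\bA$. Let $k\in K$, $\pi=c_k+\tau e_k$ and $B=\{i;\ c_i+\tau e_i<\pi\}$. By Lemma~\ref{lem:block}, $\sum_{i\in B}\kappa_i\ge D(\pi)$. At a tax $u$ just above $\tau$, the producers with cost below $\pi$ are still those of $B$. If $\up(\bC^u)\ge\pi$, they sell their capacities. Otherwise they are the only sellers, and \eqref{eq:above} applies with $r=\pi$. Either way they sell at least $D(\pi)$, so Lemma~\ref{lem:cover} gives
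\[
\Of(\bC^{\bA};\pi^-)\ge\sum_{i\in B}\delta_i(\bA)/e_i\ge\sum_{i\in B}\varphi_i(u)\ge D(\pi).
\]
The first positive offer of $k$ under $\bA$ is made at a price at least $\pi$, so $\varphi_k(\bA)=0$ by Lemma~\ref{lem:block}.

Since $\cW(0)>\Omega>\ocW(\tau)=\sum_{j\notin K}\cE_j$, some $k\in K$ has $\varphi_k(0)>0$. Let this producer bid the constant $\min\{\cE_k,\Omega-\ocW(\tau)\}>0$, and let the rest of $K$ bid zero. The total bid never exceeds $\Omega$, so the carbon price is $0$ and $k$ is served in full. The electricity offered below $c_k$ is at most $\Of(\bC^0;c_k^-)$, which is less than $D(c_k)$ by Lemma~\ref{lem:block}. By the same lemma, $k$ now sells a positive quantity. No member of $K$ loses, which contradicts the assumption that $\bA$ is strong.
\end{proof}

\section{Conclusion}

On the power market, dominance of marginal cost bidding and uniqueness of the equilibrium shares come from one fact: a group that offers more, while its rivals offer less, does not sell less. On the coupled markets, the interval $[\tlo,\thi]$ should be used with the conditions of Proposition~\ref{prop:interval}. A producer that can afford the penalty may have no reason to bid for allowances, and a producer facing a rigid bid may have no way to obtain them.

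\appendix
\section{Appendix}\label{app}

\subsection{Proof of Lemma~\ref{lem:block}}

We may assume $d>0$. If $R<0$, left continuity of $D$ gives $\up(\bs)<\pi$, and $j$ sells nothing. If $0\le R<d+T$, supply exceeds demand at $\pi$ and not before, so $z(\bs)=(\pi,R/(d+T))$ and $j$ sells $dR/(d+T)$. If $R\ge d+T$, then $\Of(\bs;\pi)\le D(\pi)$, so $z(\bs)\ge(\pi,1)$ and $j$ sells at least $d$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

Write $\delta_i=\delta_i(\bA)$. Take $u\in(\tau,\pen)$ such that no two of the distinct lines $t\mapsto c_i+te_i$ meet over $(\tau,u]$. Suppose that $d:=\delta_j/e_j<\varphi_j(u)$ for some $j$. Then $\delta_j<\cE_j$, and $\varphi_j(\bA)\le d$ by compliance. We construct a favorable deviation for $j$.

Let $B$ be the set of producers cheaper than $j$ at the tax $u$, and let $\kappa_B$ be their total capacity. Lemma~\ref{lem:block}, applied to $\bC^u$, gives $D(c_j+ue_j)-\kappa_B>d$.

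Choose $t\in(\tau,u]$ satisfying \eqref{eq:contest}, and let $j$ bid $\cE_j\ind_{[0,t]}$. The total bid has not decreased on $[0,t]$ and has not increased beyond $t$, so the new carbon price $t'$ lies in $[\tau,t]$. Either $j$ receives $\cE_j$, or it is rationed at $t'=t$ and receives at least $\Omega-\sum_{i\ne j}A_i(t)$. In both cases its new covered capacity $d'$ exceeds $d$. This capacity is offered at the price $\pi=c_j+t'e_j$, and
\begin{equation}\label{eq:room}
D(\pi)-\kappa_B>d .
\end{equation}

\medskip\noindent\textbf{The case $t'>\tau$.}
The only rivals with a positive offer at $\pi$ belong to $B$. In the notation of Lemma~\ref{lem:block} for the new profile, \eqref{eq:room} gives $R>d+T$. Since $d'(d+T)\ge d(d'+T)$, producer $j$ sells at least $g(d')>d\ge\varphi_j(\bA)$.

\medskip\noindent\textbf{The case $t'=\tau$.}
The rivals keep their values $m_i$ and $A_i(\tau)$ in \eqref{eq:delta}. The factor $\lambda$ has not increased, since otherwise more than $\Omega$ would be allocated. So no rival gains allowances. By Lemma~\ref{lem:comp}, producer $j$ sells at least what it would sell against the old offers of its rivals.

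Against those offers, $R$ and $T$ are the same as under $\bA$, so $j$ sells at least $g(d')$, whereas $\varphi_j(\bA)=g(d)$. Only members of $B$ offer below $\pi$, so $R>d$ by \eqref{eq:room}. If $T>0$, then $g$ is strictly increasing. If $T=0$, then $g(d')=\min\{d',R\}>d=g(d)$. Thus $g(d')>\varphi_j(\bA)$.

\medskip
In both cases the deviation is favorable, which contradicts the Nash property. \qed

\end{document}
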